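# UNIVERSALITY AND COMPLEXITY OF DESIGN CENTERING, TOLERANCING AND TUNING FOR PASSIVE LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The worst case design centering, tolerancing and tuning problem is studied for two classes of circuits: resistor networks under two dc test conditions, and RLC two-ports with one gain specification at one frequency. Any number of trimmers and of exact fixed elements is allowed.

It is shown that every compact semialgebraic set of positive element values, defined over the rationals, is the set of tunable outcomes of a circuit in each class. With specifications to be met exactly, post manufacture tuning is $\exists\mathbb R$-complete, worst case verification is $\forall\exists\mathbb R$-complete, and design is $\exists\forall\exists\mathbb R$-complete.

For the resistor networks, verification is $\forall\mathbb R$-complete with only two trimmers. With many trimmers, approximating the best tolerance within any constant factor is $\Sigma_3^p$-hard, even if a sufficiently small constant violation of the specifications is accepted. By contrast, for a resistor network with one test condition, linear specifications and no current reversal, it is proved that only the vertices of the tolerance box need to be tuned.

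## 1. Introduction

A circuit designer chooses nominal values, tolerances and tuning ranges. Manufacture then produces an outcome in the tolerance box, and trimming must bring that outcome within the specifications. Bandler, Liu and Tromp [1] posed this design centering, tolerancing and tuning (DCTT) problem as a nonlinear program. Polak and Sangiovanni-Vincentelli [2] wrote its constraint in max-min-max form and gave an outer approximations algorithm for the case of one specification. They expected the problem to remain difficult even for better algorithms. They also stated that one dimensional convexity [3] reduces the tolerance box to its vertices.

Two questions arise from that work. Are three nested optimizations unavoidable for functions which come from actual circuits? When is it enough to tune the vertices? We answer the first question for two elementary classes of passive circuits. For the second we give a sufficient condition for resistor networks, and show that neither of its two main hypotheses can be dropped.

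Without tuning, vertex results for linear dc circuits are classical [4]. With tuning, Swaney and Grossmann [5] obtained one under a generalized convexity condition that is joint in the tuning variables. Robustness analysis with interval data is NP-hard [6]. Many two-stage robust problems with discrete decisions are $\Sigma_3^p$-complete [7,8]. These results do not classify tuning with continuous element values, for which the appropriate scale is the hierarchy of the theory of the reals [9]. To our knowledge, no exact classification of the DCTT problem for circuits was available.

Our method follows the universality theorems of Mnëv [10] for point configurations and of Kapovich and Millson [11] for linkages, in which arithmetic is simulated by the objects under study. In a linear circuit each element enters the equations only once, and in resistor networks this creates a hidden convexity. We overcome it by measuring an element in one test condition and using it as a multiplier in another.

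In Section 2, we define the circuits and the decision problems. In Section 3, we correct the vertex statement of [2] and prove a vertex theorem for one test condition. In Section 4, we prove the universality theorem. In Section 5, we derive the complexity results. The more technical proofs are in the appendices.

## 2. Formulation of the Problem for Linear Networks

We use absolute tolerances, as in [1]. After manufacture and trimming, element $e$ has the value

$$g_e=\phi_e+\xi_e\tau_e>0,\qquad \phi_e=\phi^o_e+\varepsilon_e\omega_e. \tag{2.1}$$

Here $\omega$ ranges over the cube $\Omega$ with sides $[-1,1]$. The vector $\tau$ ranges over a cube $T$ with sides $[-1,1]$ or $[0,1]$. Our results hold for both choices of $T$. For specifications $\zeta^j\le0$, a design $x=(\phi^o,\varepsilon,\xi)$ is feasible if

$$\max_{\omega\in\Omega}\min_{\tau\in T}\max_j\zeta^j(x,\omega,\tau)\le0. \tag{2.2}$$

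An element with $\xi_e>0$ is a *trimmer*. Suppose that $n$ elements are designated as toleranced, and that the other nominal values and all tuning ranges are given. The *tunable region* $\mathcal S\subset(0,\infty)^n$ consists of the outcomes of these $n$ elements for which some $\tau\in T$ meets the specifications. Thus (2.2) says that the tolerance box lies in $\mathcal S$.

**Definition 2.1.** A *resistor network with $k$ tests* is a graph whose branches have positive conductances. Some nodes are terminals, and every node is connected by a path to a terminal. In each test the terminal potentials are prescribed, and the other potentials follow from Kirchhoff's current law. The conductances are the same in all tests. The specifications are finitely many nonstrict linear inequalities in the potentials. Equalities are therefore allowed.

**Definition 2.2.** A *filter* is an RLC network with a ground, an input node $\alpha$ and an output node $\beta$. A sinusoidal source of phasor $1$ and angular frequency $1$ drives $\alpha$ through a unit resistor. A unit resistor loads $\beta$. Only capacitors are toleranced or trimmed. The sole specification is that the nodal equations have a solution with

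$$\zeta\triangleq\tfrac14-|V_\beta|^2\le0. \tag{2.3}$$

Condition (2.3) asks for zero insertion loss. In the filters we construct, the nodal equations are always nonsingular, so $\zeta$ is a smooth function of the element values. They are thus instances of the one-specification problem treated in [2].

All data are rational. We consider four decision problems.

- TUNE: does a given outcome belong to $\mathcal S$?
- VERIFY: is a given box contained in $\mathcal S$?
- CENTER: is some translate of a given box contained in $\mathcal S$?
- DCTT: is there a design that satisfies (2.2) and given polynomial constraints, such as a bound on cost?

CENTER is a special case of DCTT.

The class $\exists\forall\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding a sentence $\exists x\,\forall y\,\exists w\,F$. Here $x,y,w$ are real vectors, and $F$ is a Boolean combination of polynomial inequalities written with $+$, $\times$ and rational constants. The classes $\exists\mathbb R$, $\forall\mathbb R$ and $\forall\exists\mathbb R$ are defined in the same way. We call $F$ *closed* if it is built from atoms $f\ge0$ by "and" and "or". We use the following result of Schaefer and Štefankovič.

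**Proposition 2.1** [9]. For each fixed pattern of quantifier blocks, the decision problem remains complete for its class when all variables range over $[0,1]$ and $F$ is closed. ∎

## 3. When the Vertices Suffice

In a resistor network, changing one conductance changes the augmented nodal matrix by a matrix of rank at most one. By Cramer's rule, each potential is a ratio of polynomials that are affine in every single conductance, with a common positive denominator. After clearing it, every $\zeta^j$ is affine in each $\omega_e$ and each $\tau_e$ separately. Resistor networks therefore have one dimensionally convex specifications. In particular, without trimmers the vertices suffice and VERIFY is in coNP.

Section 5 of [2] extends the vertex property to problems with tuning, under either joint convexity or one dimensional convexity. The first assertion is correct. The second is incorrect if, as in [3], it means convexity in each scalar variable separately. Indeed, take Rockafellar's function $\tau(x-\omega)$ with $\omega,\tau\in[-1,1]$, which [2] uses for another purpose. At $x=0$ its max-min is $0$, while the two vertices give $-1$. A similar failure occurs in a circuit.

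**Example 3.1.** Join node $a$ to potential $1$ by a conductance $\phi\in[1,3]$, and to potential $-1$ by a conductance $2$. Join $a$ to node $b$ by a trimmer $t\in[\frac12,2]$, and join $b$ to ground by a conductance $1$. With $r=t/(1+t)\in[\frac13,\frac23]$,

$$2v_b-v_a=\frac{(2r-1)(\phi-2)}{\phi+2+r}.$$

Require $2v_b-v_a\ge1/20$. Trimming achieves $1/10$ at $\phi=1$ and $1/17$ at $\phi=3$. The nominal outcome $\phi=2$ cannot be tuned. ∎

The current in this trimmer changes direction. With one test, such reversals are the only obstruction.

**Assumption 3.1.** In each test, the toleranced branches and the trimmers can be oriented so that their voltages are nonnegative whenever the outcome lies in the tolerance box and the trimmed network meets the specifications.

**Theorem 3.1.** Consider a resistor network with one test, in which (2.1) is positive throughout $\Omega\times T$. If Assumption 3.1 holds and every vertex of the tolerance box is tunable, then the whole box is tunable.

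*Proof.* By induction on the dimension of the faces, it suffices to consider two tunable outcomes $\phi',\phi''$ in the box that differ only in coordinate $e$. Let $\phi=(1-\theta)\phi'+\theta\phi''$ with $0<\theta<1$. Denote the successful trimmings by $\tau',\tau''$, the conductances by $g',g''$, the potentials by $v',v''$, and the branch voltages by $d',d''$.

If $d'_e=0$, then $\tau'$ and $v'$ also serve for $\phi$. The case $d''_e=0$ is symmetric. Otherwise both voltages are positive, and there is $\lambda\in(0,1)$ with

$$\frac{\lambda d''_e}{(1-\lambda)d'_e+\lambda d''_e}=\theta.$$

Put $v=(1-\lambda)v'+\lambda v''$, and let $d$ be its vector of branch voltages. For each toleranced or trimmed branch $f$ with $d_f>0$, set

$$\theta_f=\lambda d''_f/d_f\in[0,1],\qquad \tau_f=(1-\theta_f)\tau'_f+\theta_f\tau''_f.$$

For all other branches set $\tau_f=\tau'_f$. The conductances $g$ produced by $\phi$ and $\tau$ satisfy

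$$g_fd_f=(1-\lambda)g'_fd'_f+\lambda g''_fd''_f \tag{3.1}$$

on every branch. For fixed branches this is linearity. For the other branches with $d_f=0$, both $d'_f$ and $d''_f$ vanish. For the remaining ones, $g_f=(1-\theta_f)g'_f+\theta_fg''_f$, which holds also for $f=e$ because $\theta_e=\theta$.

By (3.1), $v$ satisfies the current law. It has the prescribed terminal potentials, and it meets the specifications by convexity. ∎

**Corollary 3.1.** For resistor networks with one test, TUNE is in NP. If the hypotheses of Theorem 3.1 on the network hold and the orientations are given, then TUNE is in P for outcomes in the box, and VERIFY is in coNP.

*Proof.* Fix the directions of the trimmer voltages. A trimmer with conductance range $[l,u]$, voltage $d$ and current $c$ imposes exactly the conditions $d\ge0$ and $ld\le c\le ud$. Tuning is then a linear program in potentials and currents. Unknown directions can be guessed. The last assertion follows from Theorem 3.1. ∎

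Linearization after fixing signs goes back to Oettli and Prager [12], and was applied to physical design in [13]. The proof of Theorem 3.1 breaks down with two tests, because the tests call for different weights $\theta_f$ on the same trimmer.

## 4. Universality of Tunable Regions

**Theorem 4.1.** Let $S\subset(0,\infty)^n$ be a compact semialgebraic set defined over the rationals. Then $S$ is the tunable region of

(a) a resistor network with four terminals and two tests, which satisfies Assumption 3.1 and whose specifications prescribe the values of certain node potentials;

(b) a filter whose nodal equations are nonsingular for all positive outcomes and all trimmings.

Both circuits can be constructed in polynomial time if $S$ is presented as

$$S=\{\phi\in Q\mid \exists w\in Q':F(\phi,w)\}, \tag{4.1}$$

where $Q\subset(0,\infty)^n$ and $Q'$ are compact rational boxes and $F$ is closed.

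In the constructions, each element is either fixed, or toleranced and untrimmed, or a trimmer without tolerance. Such a trimmer can be given any compact positive interval as its range. We first put $S$ into a normal form of a kind customary for $\exists\mathbb R$.

**Definition 4.1.** A *program* has positive variables $z_1,\dots,z_N$, of which the first $n$ are inputs. We put $z_0=1$. Its constraints are

- $z_j\in I_j$ for each $j>n$, where $I_j\subset(0,\infty)$ is a compact rational interval;
- linear equations $\sum_{j=0}^Na_jz_j=0$, with rational coefficients that are not all zero;
- product equations $z_iz_j=z_k$, with $i,j,k>n$.

A rational $Z\ge1$ is supplied that bounds the intervals and the coordinates of all solutions. The program *defines* the set of input vectors of its solutions.

The following lemma is proved in Appendix 1.

**Lemma 4.1.** Every set $S$ as in Theorem 4.1 is defined by a program. From (4.1), such a program can be computed in polynomial time. ∎

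We next express a program by vector equations with positive coefficients. Let $e_1,e_2$ be a basis of a real plane. For $0\le j\le N$, introduce unknown vectors $A_j$, $B_j$ and $C_{ij}$, where $i\in\{0,j\}$, subject to

$$A_0=e_1,\qquad B_0=e_2,\qquad A_j\in\mathbb Re_1,\qquad B_j\in\mathbb Re_2. \tag{4.2}$$

Impose the *balance equations*

$$C_{ij}+A_i+B_j=0, \tag{4.3}$$

$$z_jC_{00}+A_j+B_j=0\qquad(j\ge1), \tag{4.4}$$

$$hC_{0j}+A_i+B_k=0, \tag{4.5}$$

$$\sum_{a_j>0}a_j(A_j+B_j)+\sum_{a_j<0}|a_j|C_{jj}=0. \tag{4.6}$$

There is one equation (4.5), with its own unknown $h\in I_i$, for each product $z_iz_j=z_k$. There is one equation (4.6) for each linear equation.

**Lemma 4.2.** Let $z$ be positive, with $z_j\in I_j$ for $j>n$. Then (4.2)–(4.6) can be satisfied if and only if $z$ solves the program. In that case

$$A_j=z_je_1,\qquad B_j=z_je_2,\qquad C_{ij}=-z_ie_1-z_je_2. \tag{4.7}$$

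*Proof.* Equations (4.2) and (4.3) give $C_{00}=-e_1-e_2$. Hence (4.2)–(4.4) are equivalent to (4.7). Given (4.7), equation (4.5) says that $h=z_i$ and $hz_j=z_k$. The left side of (4.6) equals $(\sum_ja_jz_j)(e_1+e_2)$. ∎

The *core* is the following bipartite network. It has a *signal node* for each vector $A_j,B_j,C_{ij}$, and a *null node* for each balance equation. A null node is joined to each signal node in its equation by a branch whose value is the corresponding coefficient.

The branches $z_1,\dots,z_n$ in (4.4) are toleranced. The other branches $z_j$ and the branches $h$ are trimmers with the stated intervals. All remaining branches are fixed. Each variable value occurs on exactly one branch. As in a balanced bridge, the current law at a null node of potential zero is its balance equation.

*Proof of Theorem 4.1(a).* Regard the two potentials of a node as a vector in $\mathbb R^2$, with the standard basis. Build the core from conductances. Put $M=10Z$, and add four terminals with potentials $\pm Me_1,\pm Me_2$.

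Let $D$ bound the total core conductance at each signal node when all $z_j,h\le Z$. Join every signal node to every terminal by a trimmer with range $[3D/4,5D/4]$. Specify (4.2), and require every null node to have potential zero in both tests.

If the specifications are met, the balance equations hold. The outcome then lies in $S$ by Lemma 4.2.

Conversely, extend an outcome in $S$ to a solution of the program, and set the core trimmers accordingly. Assign the potentials (4.7) to the signal nodes and zero to the null nodes. Only the current law at the signal nodes remains to be satisfied.

Consider a signal node with potential $p=(p_1,p_2)$ and total core conductance $d\le D$. Give its trimmer to the terminal $\pm Me_l$ the value

$$t_l^\pm=D\pm\frac{(4D+d)p_l}{2M},\qquad l=1,2.$$

These values are in range because $|p_l|\le M/10$. Their sum is $4D$. The current delivered by the four trimmers is therefore $(4D+d)p-4Dp=dp$, which equals the current drawn by the core. Hence the outcome is tunable.

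Finally, by (4.7), whenever the specifications are met, each signal potential has a fixed weak sign in each test and has magnitude below $M$. Every branch joins a signal node to a node of potential $0$ or $\pm M$. This gives Assumption 3.1. ∎

For the filter, the real and imaginary parts of a phasor play the role of the two tests. Conservation of power lets one specification enforce all the balance equations.

*Proof of Theorem 4.1(b).* A reactive branch has admittance $\mathrm ib$, with susceptance $b>0$ for a capacitor and $b<0$ for an inductor. An *adjustable branch of range $W$* is a trimmer capacitor in $[W,3W]$ in parallel with an inductor of susceptance $-2W$. Its susceptance can be set anywhere in $[-W,W]$.

Build the core from capacitors, put $M=10Z$, and make the following additions.

1. Add a null node joined to $A_0$ by susceptance $M$ and to $\alpha$ by susceptance $-1$. Add another joined in the same way to $B_0$ and $\beta$. Count these as part of the core.
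2. Join every null node to ground by a unit resistor.
3. Let $D$ bound the total core susceptance at each signal node when all $z_j,h\le Z$. Join each signal node to ground by a capacitor $D$.
4. By adjustable branches of range $D/4$, join each $A_j$ to $\alpha$, each $B_j$ to $\beta$, and each $C_{ij}$ to both.
5. Join $\alpha$ to ground, $\beta$ to ground, and $\alpha$ to $\beta$ by adjustable branches of range $2\nu D+3$, where $\nu$ is the number of signal nodes.

The nodal equations are $(G+\mathrm iH)V=\mathbf 1_\alpha$. Here $H$ is real and symmetric, and $\mathbf 1_\alpha$ is the unit vector at $\alpha$. The matrix $G$ is diagonal, with ones at $\alpha$, $\beta$ and the null nodes, and zeros elsewhere.

When the null potentials vanish, the current law at a signal node $p$ reads

$$(D+d+t_1+t_2)V_p=t_1V_\alpha+t_2V_\beta. \tag{4.8}$$

Here $d>0$ is the total core susceptance at $p$, and $t_1,t_2$ are the susceptances from step 4, taken to be zero if absent. The coefficient of $V_p$ is at least $D/2$.

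*Nonsingularity.* Suppose that $(G+\mathrm iH)V=0$. Then $V^*GV=0$, so $V$ vanishes at $\alpha$, $\beta$ and the null nodes. By (4.8), $V=0$.

*Tunable outcomes lie in $S$.* Taking the real part of $V^*(G+\mathrm iH)V=\overline{V_\alpha}$ gives

$$\zeta=|V_\alpha-\tfrac12|^2+\sum_{s\ \mathrm{null}}|V_s|^2. \tag{4.9}$$

Thus (2.3) forces $V_\alpha=\frac12$, $|V_\beta|=\frac12$, and zero potential at every null node.

If $V_\beta$ were real, all potentials would be real by (4.8). The real part of the current law at $\beta$ would then give $V_\beta=0$, a contradiction. Hence $e_1=V_\alpha/M$ and $e_2=V_\beta/M$ form a real basis of $\mathbb C$.

The null nodes of step 1 give $A_0=e_1$ and $B_0=e_2$. Equation (4.8) gives the rest of (4.2). The other null nodes give the balance equations, and Lemma 4.2 applies.

*Outcomes in $S$ are tunable.* Take a solution of the program and set the core trimmers accordingly. Put $V_\alpha=\frac12$ and $V_\beta=\frac{\mathrm i}2$. With $e_1,e_2$ as above, assign the potentials (4.7), and assign zero to the null nodes. The current law holds at every null node.

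Each signal potential has the form $x_1V_\alpha+x_2V_\beta$ with $|x_l|\le1/10$. Equation (4.8) is satisfied by

$$t_l=\frac{x_l(D+d)}{1-x_1-x_2}.$$

These values obey $|t_l|\le D/4$, and they vanish where the branch is absent.

It remains to treat $\alpha$ and $\beta$. Write the currents leaving them through the branches of steps 1 and 4 as $\mathrm iJ_\alpha$ and $\mathrm iJ_\beta$, where

$$J_\alpha=b_{11}V_\alpha+b_{12}V_\beta,\qquad J_\beta=b_{21}V_\alpha+b_{22}V_\beta.$$

The $b_{kl}$ are real, and $|b_{kl}|\le1+\nu D$. Sum over all reactive branches other than those of step 5. The current law at the signal nodes gives

$$\overline{V_\alpha}J_\alpha+\overline{V_\beta}J_\beta=\sum b\,|\Delta V|^2.$$

The right side is real, while the imaginary part of the left side is $(b_{12}-b_{21})/4$. Hence $b_{12}=b_{21}$.

In step 5, give the branch from $\alpha$ to $\beta$ the susceptance $r=b_{12}+1$. Give the two grounded branches the susceptances $-b_{11}-r$ and $-b_{22}-r$. All three are in range. The total reactive currents leaving $\alpha$ and $\beta$ become $-\mathrm iV_\beta$ and $-\mathrm iV_\alpha$. The last two nodal equations are then

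$$V_\alpha-\mathrm iV_\beta=1,\qquad V_\beta-\mathrm iV_\alpha=0.$$

Both hold, and $|V_\beta|=\frac12$.

Both constructions have size polynomial in that of the program, which completes the proof. ∎

Taking $S$ to be a box with a small open ball removed shows that no closed proper subset of $\Omega$ can serve as a test set for all circuits of either class. Discretizations adapted to the circuit, as in outer approximations, may also have to be very large.

**Corollary 4.1.** For every $m\ge1$, each class contains a circuit of size polynomial in $m$, with one toleranced element, that has the following property. No center is feasible for $\varepsilon=\frac12$, but some center becomes feasible whenever $\Omega$ is replaced by a subset of fewer than $2^{2^m-1}$ points.

*Proof.* Let $\delta=2^{-2^m}$ and $S=[1,\frac52]\setminus(\frac74,\frac74+\delta)$. Repeated squaring of $\frac12$ gives a presentation (4.1) of polynomial size. Every interval of length one in $[1,\frac52]$ contains the gap. On the other hand, each single $\omega$ excludes at most an interval of length $\delta$ from the candidate centers $[\frac32,2]$. ∎

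## 5. Complexity

**Theorem 5.1.** For resistor networks with two tests, and also for filters,

(i) TUNE is $\exists\mathbb R$-complete;

(ii) VERIFY is $\forall\exists\mathbb R$-complete;

(iii) CENTER and DCTT are $\exists\forall\exists\mathbb R$-complete.

For resistor networks, hardness holds even under Assumption 3.1.

*Proof.* The nodal equations are polynomial in the element values and in the real and imaginary parts of the potentials. Quantifying the potentials together with $\tau$ proves membership in each case.

For hardness we use Proposition 2.1 and Theorem 4.1. Below, $F$ is closed, the vectors $x,y,w$ range over $[0,1]^m$, and a scalar added to a vector is added to each coordinate.

(i) The sentence $\exists w\,F(w)$ holds if and only if $1$ belongs to $\{\phi\in[1,2]\mid\exists w\,F(w)\}$.

(ii) The sentence $\forall y\,\exists w\,F(y,w)$ holds if and only if $[1,2]^m$ is contained in $\{\phi\in[1,2]^m\mid\exists w\,F(\phi-1,w)\}$.

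(iii) Given $\exists x\,\forall y\,\exists w\,F(x,y,w)$, let $S_0$ be the set of $(p,q,y)$ with $y\in[0,1]^m$ for which there are $x,w$ satisfying

$$x\le p\le x+1,\qquad -x\le q\le-x+1,\qquad F(x,y,w). \tag{5.1}$$

The set $S_0+2$ has the form (4.1). We show that $S_0$ contains a translate of the unit cube exactly when the sentence is true.

If $x$ witnesses the sentence, the unit cube with lower corner $(x,-x,0)$ lies in $S_0$.

Conversely, suppose that the unit cube with lower corner $(a,b,c)$ lies in $S_0$. Then $c=0$. Applying (5.1) to $(a,b,0)$ gives $a+b\ge0$. Now let $y\in[0,1]^m$ be arbitrary, and apply (5.1) to $(a+1,b+1,y)$. We obtain $x,w$ with $F(x,y,w)$ and

$$a\le x\le-b\le a.$$

Thus $x=a$ for every $y$, and the sentence is true. ∎

**Remark 5.1.** Feasibility of an ordinary semi-infinite program with polynomial data belongs to $\exists\forall\mathbb R$. A polynomial time transcription of DCTT into such a program would therefore imply $\exists\forall\exists\mathbb R=\exists\forall\mathbb R$. In this sense the three levels of design, manufacture and tuning in [2] are all needed, even for one specification.

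The next theorem shows that, for resistor networks, third-level hardness does not depend on exact arithmetic. Its proof is in Appendix 2.

**Theorem 5.2.** For every $\rho\in(0,1)$ there is $\eta>0$ with the following property. For the resistor networks of Theorem 4.1(a) with terminal potentials in $[-40,40]$, it is $\Sigma_3^p$-hard to distinguish between these cases:

(i) the tunable region contains an axis-parallel cube of side $1$;

(ii) it contains no axis-parallel cube of side $\rho$, even if each specified potential may be missed by $\eta$. ∎

Our constructions so far use many trimmers. Two trimmers are already enough to change the nature of verification, which is in coNP when there are none. The proof is in Appendix 3.

**Theorem 5.3.** For each fixed $k\ge2$, VERIFY is $\forall\mathbb R$-complete for resistor networks with two tests and at most $k$ trimmers. Here general linear specifications are allowed, and Assumption 3.1 is not imposed. ∎

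Unless $\mathrm{NP}=\exists\mathbb R$, there is therefore no system of short, efficiently checkable certificates of infeasibility that could replace the vertices for these networks.

## 6. Conclusion

For a resistor network with one test and known current directions, tuning is a linear program and the vertices decide feasibility. With a second test, or with one gain specification on an RLC two-port, every compact rational semialgebraic set of positive values occurs as a tunable region. The design problem is then complete for the third level of the real hierarchy. This confirms, for passive linear circuits, the difficulty anticipated in [2].

The constructions use unrestricted topologies and exact fixed elements. We have not classified planar or ladder networks, or verification with exactly one trimmer.

## Appendix 1: Proof of Lemma 4.1

By the finiteness theorem [14, Theorem 2.7.2], a closed semialgebraic set is a finite union of sets defined by nonstrict polynomial inequalities. Applying it over the real algebraic numbers describes $S$ by a closed formula with algebraic coefficients. Each coefficient is the unique root of a rational polynomial in some compact rational interval, so it can be included among the variables $w$. Hence $S$ has the form (4.1).

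For an atom $f\ge0$, take a rational bound $K$ for $|f|$ on $Q\times Q'$. Introduce a new variable $s\in[0,K]$, and attach to the atom the term $(f-s)^2$. Attach to a conjunction the sum of the terms of its parts, and to a disjunction their product. All these terms are nonnegative. Consequently $F$ holds if and only if the final term $R$ vanishes for some choice of the variables $s$.

The expression $R$ has polynomial length. All its subterms are therefore bounded in magnitude by a computable number $K'\ge1$ with polynomially many digits, which we also take to bound the boxes. For each variable or subterm $u$, introduce

$$z_u=\tfrac32+\frac{u}{2K'}\in[1,2].$$

When $u$ is a variable, restrict $z_u$ to the image of the interval of $u$.

Constants, sums and the condition $R=0$ become linear equations. For a product $uu'$, add a variable $z^*=z_uz_{u'}\in[1,4]$. The product $uu'$ is an affine function of $z_u,z_{u'},z^*$, so one more linear equation expresses it. Finally, link each input $\phi_j$ to $z_{\phi_j}$ by its defining linear equation. Any $Z\ge4$ that bounds $Q$ will serve. ∎

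## Appendix 2: Proof of Theorem 5.2

We need a stable version of Lemma 4.2. Let $L$ bound $\sum_j|a_j|$ over the linear equations of a program, and put $\Gamma=10^6(L+1)Z^3$.

**Lemma A.1.** In the network of Theorem 4.1(a), suppose that the trimmers are in range and every specified potential is missed by at most $\eta\le1/12$. Then the branch values $z_j$ satisfy each equation of the program within $\Gamma\eta$. Moreover, the potential of $A_j$ in the first test is within $\Gamma\eta$ of $z_j$.

*Proof.* We use the maximum norm. By the current law, each balance equation holds within $\eta$ times the sum of its coefficients. In particular, $\|C_{00}+e_1+e_2\|\le5\eta$.

All potentials lie in $[-M,M]$ by the maximum principle. The current law for (4.4) in the first test gives $z_j(1-6\eta)\le M+3\eta$. Hence all $z_j$, including the inputs, are at most $Z'=21Z$.

By (4.4), the vectors $A_j,B_j$ are within $(6z_j+3)\eta\le9Z'\eta$ of their values in (4.7). By (4.3), every $C_{ij}$ is then within $13Z'\eta$ of its value in (4.7).

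Substituting (4.7) in (4.6) therefore leaves an error of at most $28LZ'\eta$. Substituting it in (4.5) shows that $|h-z_i|$ and $|hz_j-z_k|$ are at most $42Z'^2\eta$. Thus $|z_iz_j-z_k|\le84Z'^3\eta$. All these bounds are at most $\Gamma\eta$. ∎

*Proof of Theorem 5.2.* Deciding $\exists x\,\forall y\,\exists w\,\Psi$, for Boolean vectors of length $m$ and a 3-CNF formula $\Psi$, is $\Sigma_3^p$-complete [15]. Choose an integer $\kappa\ge2$ such that $K=2^\kappa-1\ge2/\rho$.

Take inputs $p,q\in\mathbb R^m$. Take variables $x_i,w_i,b_{il}\in[0,1]$, where $0\le l<\kappa$, each subject to $u^2=u$. Impose

$$p_i=1+2x_i+s_i,\qquad s_i\in[0,1],$$

$$K(q_i-1)=\sum_l2^lb_{il}+r_i,\qquad r_i\in[-\tfrac12,\tfrac12].$$

For each clause, require the sum of its literals to equal $1$ plus a slack variable in $[0,2]$. Here $b_{i0}$ stands for $y_i$, and a negated variable $u$ is read as $1-u$.

Shift each non-input variable so that its interval starts at $1$. Write $u^2=u$, with $z=1+u$, as $z^*=z\cdot z\in[1,4]$ and $z^*-3z+2=0$. We obtain a program with $Z=4$, so that $M=40$. Its constant $L$ depends only on $\rho$.

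If $x$ witnesses the sentence, the tunable region contains the unit cube $\prod_i[1+2x_i,2+2x_i]\times[1,2]^m$.

Conversely, suppose that every point of a cube of side $\rho$ can be tuned within $\eta$. Fix a value of $p$ in this cube. Each $q$-side contains two consecutive points of the form $1+k/K$ with $k$ an integer. Given $y\in\{0,1\}^m$, we can therefore choose $q_i=1+k_i/K$ in the cube with $k_i\equiv y_i\pmod 2$.

Apply Lemma A.1 at $(p,q)$. The variables $x_i,w_i,b_{il}$ are within $O(\eta)$ of $\{0,1\}$, with a constant that depends only on $\rho$. Round them. For sufficiently small $\eta=\eta(\rho)$, the following statements hold.

- The rounded $x_i$ is $0$ if $p_i<5/2$ and $1$ otherwise. It does not depend on $y$.
- The integer $k_i-\sum_l2^lb_{il}$ has magnitude below $1$. It therefore vanishes, and $b_{i0}=y_i$.
- Every clause has a positive sum of literals.

Hence the sentence is true. ∎

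## Appendix 3: Proof of Theorem 5.3

*Membership.* For a real outcome $\phi$, the specifications are polynomial inequalities of degree at most $k$ in at most $k$ tuning variables. Their coefficients can be computed from determinants. For fixed $k$, solvability can be decided with polynomially many arithmetic operations and comparisons [16]. An untunable outcome is thus a real certificate that can be verified in polynomial time on a real RAM. Its existence is a problem in $\exists\mathbb R$ [17].

*Hardness.* By Proposition 2.1 and the construction in Appendix 1, solvability of a program $\Pi$ without inputs is $\exists\mathbb R$-hard.

We use the following consequence of the bound in [18]. If a rational polynomial of degree at most four has a positive minimum on a compact rational box, that minimum is at least $2^{-2^{\mathrm{poly}(b)}}$, where $b$ is the length of the data. Apply this to the sum of the squared residuals of $\Pi$. We obtain a polynomially bounded $m$ such that $\Pi$ is solvable whenever its equations can be satisfied within $2^{-2^m}$ by variables in their intervals.

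*Step 1: strict inequalities.* Add to $\Pi$ the variables $1+\delta_l\in[1,\frac54]$ for $0\le l\le m$, and $u_l\in[1,2]$ for $0\le l<m$. Add the equations

$$\delta_0=\tfrac14,\qquad u_l=(1+\delta_l)^2,\qquad u_l=1+2\delta_l+\delta_{l+1}.$$

These say that $\delta_{l+1}=\delta_l^2$. Build the network of Theorem 4.1(a) for the enlarged program. Then turn each of its trimmers into an untrimmed resistor whose tolerance interval is the former trimming range.

Let $1+\sigma$ be the first-test potential of the node $A_j$ that belongs to $1+\delta_m$. Consider the condition that every specified potential is missed by less than $\sigma/(16\Gamma)$. It is a system of strict linear inequalities

$$f_1>0,\ \dots,\ f_r>0 \tag{A.1}$$

in the potentials. We claim that some outcome satisfies (A.1) if and only if $\Pi$ is solvable.

An exact solution has no misses and has $\sigma=\delta_m>0$, so it satisfies (A.1).

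Conversely, (A.1) implies $0<\sigma\le M$, so Lemma A.1 applies with $\eta=\sigma/(16\Gamma)$. It gives

$$\delta_{l+1}\le\delta_l^2+\sigma/8\le\max\{2\delta_l^2,\ \sigma/4\},\qquad \sigma\le\delta_m+\sigma/16.$$

Since $0\le\delta_l\le\frac14$, induction yields $\delta_l\le\max\{2^{-2^l-1},\sigma/4\}$. The last displayed inequality excludes $\delta_m\le\sigma/4$, and therefore gives $\sigma\le2^{-2^m}$. The equations of $\Pi$ hold within $\sigma/16$, so $\Pi$ is solvable.

*Step 2: a selector with two trimmers.* Discard the old specifications. Add two new nodes $a,b$, joined to each other and to ground by unit conductances. Join them to two new terminals by trimmers $t_1,t_2\in[1,2]$, respectively. These terminals have potentials $(1,0)$ in the first test and $(0,1)$ in the second. With superscripts denoting tests and $\Delta=(t_1+2)(t_2+2)-1$,

$$v_a^1=t_1(t_2+2)/\Delta,\qquad v_b^1=t_1/\Delta,\qquad v_a^2=t_2/\Delta.$$

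Specify $v_b^1=v_a^2$. This forces $t_1=t_2=t$, and then

$$\gamma\triangleq(v_a^1+v_b^1,\ v_a^1-v_b^1)=\Big(\frac t{t+1},\ \frac t{t+3}\Big).$$

The point $\gamma$ traces the graph of the strictly convex function $u\mapsto u/(3-2u)$ on $[\frac12,\frac23]$. Choose $r$ points $\gamma_1,\dots,\gamma_r$ on this graph with equally spaced rational abscissas, and specify that $\gamma$ lie in their convex hull. By strict convexity, these $r$ points are the only admissible settings.

The tangent at $\gamma_i$ gives an affine function $\ell_i$ that vanishes at $\gamma_i$ and is positive at the other chosen points. Scale it so that at those points it exceeds an upper bound for $f_i$. Such a bound follows from the maximum principle. Finally, specify

$$f_i\le\ell_i(\gamma),\qquad i=1,\dots,r.$$

At the setting $\gamma_i$, these inequalities hold exactly when $f_i\le0$. An outcome is therefore untunable exactly when it satisfies (A.1). Thus VERIFY has a negative answer if and only if $\Pi$ is solvable. ∎

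## REFERENCES

[1] J. W. Bandler, P. C. Liu and H. Tromp, "A Nonlinear Programming Approach to Optimal Design Centering, Tolerancing and Tuning," IEEE Trans. Circuits and Systems, vol. CAS-23, 1976, pp. 155–165.

[2] E. Polak and A. Sangiovanni-Vincentelli, "Theoretical and Computational Aspects of the Optimal Design Centering, Tolerancing and Tuning Problem," Memo. UCB/ERL M79/6, University of California, Berkeley, 1979.

[3] J. W. Bandler, "Optimization of Design Tolerances Using Nonlinear Programming," J. Optimization Theory and Applications, vol. 14, 1974, pp. 99–114.

[4] R. K. Brayton, A. J. Hoffman and T. R. Scott, "A Theorem on Inverses of Convex Sets of Real Matrices with Application to the Worst Case DC Problem," IEEE Trans. Circuits and Systems, vol. CAS-24, 1977.

[5] R. E. Swaney and I. E. Grossmann, "An Index for Operational Flexibility in Chemical Process Design, Part I," AIChE Journal, vol. 31, 1985.

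[6] S. Poljak and J. Rohn, "Checking Robust Nonsingularity Is NP-Hard," Math. Control, Signals and Systems, vol. 6, 1993.

[7] M. Goerigk, S. Lendl and L. Wulf, "On the Complexity of Robust Multi-Stage Problems in the Polynomial Hierarchy," arXiv:2209.01011.

[8] C. Grüne and L. Wulf, "Completeness in the Polynomial Hierarchy for Many Natural Problems in Bilevel and Robust Optimization," arXiv:2311.10540.

[9] M. Schaefer and D. Štefankovič, "Beyond the Existential Theory of the Reals," Theory of Computing Systems, vol. 68, 2024; arXiv:2210.00571.

[10] N. E. Mnëv, "The Universality Theorems on the Classification Problem of Configuration Varieties and Convex Polytopes Varieties," Lecture Notes in Mathematics, vol. 1346, Springer, 1988.

[11] M. Kapovich and J. J. Millson, "Universality Theorems for Configuration Spaces of Planar Linkages," Topology, vol. 41, 2002.

[12] W. Oettli and W. Prager, "Compatibility of Approximate Solution of Linear Equations with Given Error Bounds for Coefficients and Right-Hand Sides," Numerische Mathematik, vol. 6, 1964.

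[13] G. Angeris, J. Vučković and S. Boyd, "Convex Restrictions in Physical Design," Scientific Reports, vol. 11, 2021.

[14] J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[15] C. Wrathall, "Complete Sets and the Polynomial-Time Hierarchy," Theoretical Computer Science, vol. 3, 1976.

[16] J. Renegar, "On the Computational Complexity and Geometry of the First-Order Theory of the Reals, Part I," J. Symbolic Computation, vol. 13, 1992.

[17] J. Erickson, I. van der Hoog and T. Miltzow, "Smoothing the Gap between NP and ∃ℝ," Proc. 61st IEEE Symposium on Foundations of Computer Science, 2020.

[18] G. Jeronimo, D. Perrucci and E. Tsigaridas, "On the Minimum of a Polynomial Function on a Basic Closed Semialgebraic Set and Applications," SIAM J. Optimization, vol. 23, 2013.
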